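\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\adj}{adj}

\title{Certificates with a Fixed Challenge in Sparse Linear Algebra,\\ from the Hardness of Factoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interactive certificates of Dumas and Kaltofen, the verifier's challenge is drawn, or hashed, after the matrix is known. We ask whether one challenge, published in advance, can serve for all matrices. For three problems we show that it can, provided that a Blum integer $N=PQ$, contained in the challenge and generated by a trusted party, is hard to factor. No random oracle is used, and verification needs no secret.

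First, we certify the determinant of an $n\times n$ blackbox integer matrix modulo any prime~$p$. Every valid certificate for a wrong value reveals the factors of~$N$. Second, we certify the rank over $\Q$ and over $\F_p$; for odd $p$ the modulus must satisfy $p\mid P-1$ and $p\nmid Q-1$. Third, we certify positive semidefiniteness when the non-zero eigenvalues are at least $2^{-k}$, at a cost essentially quadratic in~$k$.

If $\log N$, $\log p$, $k$ and the bit length of the entries are $n^{o(1)}$, Monte Carlo verification takes at most two vector-times-matrix products and $n^{1+o(1)}$ further bit operations. The main tool is a random Hankel perturbation that turns a determinant into the denominator of a single rational number.
\end{abstract}

\section{Introduction}

Imagine that a server spends months on the rank of a large sparse matrix and then posts the result. Its readers cannot question the server. They need a certificate that is written once and that each of them can check in about the time it takes to read the matrix.

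Dumas and Kaltofen \cite{DK} reach this verification cost with interaction. Their basic example is non-singularity: the verifier Victor draws a vector $b$, and the prover Peggy returns a solution of $Aw=b$. For integer matrices Victor also draws a prime. The order of the moves seems essential. If Peggy sees $b$ first, she can make it a column of a singular matrix. To obtain a certificate that can be posted, Dumas and Kaltofen therefore derive the challenge from the matrix by the Fiat--Shamir heuristic \cite{FS}. They suggest that forging then amounts to factoring, but their argument does not establish this (see Section~\ref{ssec:fs}).

We ask whether the challenge has to depend on the matrix at all. \emph{Can Victor publish one challenge, once and for all, before Peggy chooses her matrix?} The equation $Aw=b$ makes sense when the entries of $b$ lie in any abelian group, and a solution for a singular integer matrix exhibits an integer relation among them. In $(\Z/N\Z)^*$, finding such a relation among random squares is as hard as factoring~$N$. This observation leads to a certificate for the rank. Determinants and definiteness take more work, because the known protocols use their challenges non-linearly or send quadratically many bits.

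Earlier work gives the following, for matrices with $n^{1+o(1)}$ non-zero entries. The determinant has a linear time interactive certificate \cite{DKTV}. The best published non-interactive certificate for it that we know of, without cryptography, costs $n^{1.5+o(1)}$; see \cite{DKT} and \cite[\S3.5]{Dumas}. The certificates for positive semidefiniteness in \cite{KNS,DK,DKLP} contain the characteristic polynomial or the pivots, so they can be of quadratic size even for sparse, well-conditioned matrices.

General purpose cryptography provides non-interactive, publicly verifiable arguments for all polynomial time problems, without random oracles. They rest on learning with errors \cite{CJJ}, on bilinear groups \cite{KLVW}, or on subexponential decisional Diffie--Hellman \cite{HJKS,CGJJZ}, and their proofs are asymptotically shorter than ours. We know of no such construction from factoring alone; the arguments of \cite{BHRRS}, for instance, need interaction or the Fiat--Shamir heuristic. To our knowledge, the certificates below are the first non-interactive ones for these problems that combine essentially linear verification with a reduction to factoring.

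Section~\ref{sec:notions} defines the model. The challenge contains an integer $N=PQ$ whose prime factors, both $3$ modulo $4$, must be unknown to Peggy.

In Section~\ref{sec:det} we certify $\det A\bmod p$ for any prime $p$. Peggy lifts $A$ to an integer matrix $M$ whose diagonal is so dominant that Victor knows $\det M$ within a factor less than~$2$. It then suffices to exhibit a divisor of $\det M$ of the right size. A Hankel perturbation ensures that the denominator of one entry of $M^{-1}$ is such a divisor. Peggy's cost is that of Wiedemann's algorithm, up to logarithmic factors and the cost of arithmetic modulo~$N$.

In Section~\ref{sec:rank} we certify the rank over $\Q$ and over $\F_p$. For odd $p$ we need $p\mid P-1$ and $p\nmid Q-1$. In Section~\ref{sec:psd} we certify positive semidefiniteness by a chain of determinants, in which each group of values predicts the size of the next. The cost grows like $k^2$ when the non-zero eigenvalues are at least $2^{-k}$. In these two sections Peggy runs in expected polynomial time, but we do not claim that she matches the best sparse algorithms.

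We leave open essentially linear certificates from factoring for the characteristic polynomial, for the exact integer determinant, and for positive semidefiniteness with exponentially small eigenvalues.

\section{Notions of certificate}\label{sec:notions}

The input is an integer matrix $A$, together with an integer $\alpha\ge1$ that bounds the absolute values of its entries. Victor uses $A$ only through exact integer products $y^TA$ with zero-one vectors $y$. We write $\Omega$ for the bit cost of one such product. A sparse matrix over $\F_p$ is lifted entry by entry.

\subsection{Certificates with a fixed challenge}

Throughout, $N=PQ$ is a \emph{Blum integer}: $P\ne Q$ are primes congruent to $3$ modulo~$4$. We write the group $G=(\Z/N\Z)^*$ \emph{additively}. Thus $x+x'$ is a product modulo $N$, and $ax$, for $a\in\Z$, is a power. An integer matrix acts on a vector over $G$ by the usual formula. One group operation costs $(\log N)^{1+o(1)}$ bit operations.

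The \emph{basic challenge} is $(N,g)$, where $g\in G$ has Jacobi symbol $-1$. For the rank we need more. Let $q=2$, or let $q$ be an odd prime with $q\mid P-1$ and $q\nmid Q-1$. A \emph{$q$-challenge} is $(N,g,b)$, where $b=q\beta$ for a uniformly random $\beta\in G^n$. The challenge is generated by Victor or by a party he trusts, and $P,Q,\beta$ are then erased.

A certificate is a single message. It is \emph{valid} if it satisfies a stated list of conditions. Victor will always accept a valid certificate, and will reject an invalid one with probability at least $1/2$, using coins that he tosses after receiving it. We ask for two further properties.
\begin{enumerate}
\item[(i)] \emph{Perfect completeness.} For every true statement and every challenge, Peggy finds a valid certificate in expected polynomial time.
\item[(ii)] \emph{Soundness under factoring.} Fix $N$. Suppose that a forger, given the challenge, outputs with probability $\rho$ a matrix, a false statement about it, and a valid certificate. Then, given only $N$, one run of the forger and polynomial extra time factor $N$ with probability at least $\rho/2$.
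\end{enumerate}
In particular, a forger whose false statements survive $j$ independent verifications with probability $\rho+2^{-j}$ factors $N$ with probability at least $\rho/2$.

If factoring requires time $\exp((\log N)^{\gamma})$ for some $\gamma>0$, then $\log N=(\log n)^{O(1)}$ protects against all forgers that are polynomial in~$n$. For a fixed odd $q$, a constant fraction of the pairs $(P,Q)$ qualifies, so no new assumption is made. If $q$ grows, the assumption concerns these special moduli, and $q$ must be small compared with~$N$.

\subsection{Linear algebra in the exponent}

The three lemmas of this section are standard. The first is Freivalds's test \cite{Freivalds}, in the form used for batch verification in \cite{BGR}.

\begin{lemma}\label{lem:test}
Let $X$ be an integer matrix, and let $w,v$ be vectors over an abelian group with $Xw\ne v$. For a uniform zero-one vector $y$, we have $(y^TX)w\ne y^Tv$ with probability at least $1/2$.
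\end{lemma}
\begin{proof}
Take $i$ with $(Xw-v)_i\ne0$. Once the other coordinates of $y$ are fixed, at most one value of $y_i$ gives $y^T(Xw-v)=0$.
\end{proof}

Victor tests all vector equations in this way, and all other conditions directly. The next lemma goes back to Miller \cite{Miller}. It underlies the folklore fact that $a\mapsto g^a\bmod N$ is collision resistant.

\begin{lemma}\label{lem:order}
From an integer $f\ne0$ with $fg=0$, one computes $P$ and $Q$ in deterministic polynomial time.
\end{lemma}
\begin{proof}
Let $f'$ be the odd part of $f$, and let $x$ be the residue $g^{f'}\bmod N$. Its order is a power of $2$. As $P\equiv3\pmod4$, we get $x\equiv\pm1\pmod P$. The sign is the Legendre symbol $(g/P)$, because $f'$ is odd and $-1$ is not a square. The same holds modulo $Q$, with the opposite sign. Hence $\gcd(x-1,N)$ is $P$ or $Q$.
\end{proof}

The last lemma is Rabin's argument \cite{Rabin}. For $q=2$ the vector $b$ is a public key of the identification scheme of \cite{FS}. Moduli with $q\mid P-1$ are used in \cite{Benaloh}.

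\begin{lemma}\label{lem:rel}
Suppose that an algorithm, given a $q$-challenge, finds with probability $\rho$ one of the following:
\begin{enumerate}
\item[(a)] $f\in\Z^n$ and $x\in G$ with $f\not\equiv0\pmod q$ and $f^Tb=qx$;
\item[(b)] for $q=2$, a non-zero $f\in\Z^n$ with $f^Tb=0$.
\end{enumerate}
Then whoever drew $\beta$ factors $N$ with probability at least $\rho/2$.
\end{lemma}
\begin{proof}
In case (b), the entries of $b$ lie in $2G$, which has odd order. We may therefore divide $f$ by $2$ until some entry is odd, and we are in case (a) with $x=0$.

In case (a), the element $\zeta=x-f^T\beta$ lies in $G[q]=\{\zeta:q\zeta=0\}$. Given the algorithm's input and coins, the $\beta_j$ are independent and uniform in cosets of $G[q]$. Some $f_j$ is prime to $q$, so $\zeta$ is uniform in $G[q]$. As a residue, $\zeta$ is congruent to $1$ modulo exactly one of $P,Q$ in $2$ cases out of $4$ if $q=2$, and in $q-1$ cases out of $q$ otherwise. A gcd then splits~$N$.
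\end{proof}

Placing challenges in the exponent is a familiar way to remove interaction; see \cite{BCIOP}. Such compilers usually assume that the forger can only operate linearly on what she is given. We need no assumption of that kind, because our reductions compute the true answer themselves.

\subsection{Comparison with Fiat--Shamir derandomization}\label{ssec:fs}

The argument in \cite[\S4.5]{DK} appeals to the unpredictability of the Blum--Blum--Shub generator. That property concerns a secret random seed, whereas the seed there is the matrix, which the forger chooses. For example, let the seed be the bit string of a matrix over $\F_2$, listed by columns and read modulo $N$. Suppose that $n$ is much larger than $\log N$ and than the number of repetitions. A forger fixes a residue and computes the resulting challenges, answering with unit vectors. She takes these challenges and a zero vector as her first columns. Then she sets $\lceil\log_2N\rceil$ further consecutive entries so that the seed has the chosen residue.

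\section{Certificate for the determinant of sparse matrices over prime fields}\label{sec:det}

We assume $n\ge2$. For $M\in\Z^{n\times n}$, let $M_j$ be the leading $j\times j$ block and $D_j=\det M_j$, with $D_0=1$. We write $\e_j$ for the $j$-th unit vector.

Denominators of solutions of linear systems are a classical means of computing integer determinants \cite{ABM}, also after a random perturbation \cite{EGV}. The closest certificate to ours is the interactive one of \cite[\S2]{DKTV}. It makes the last two leading minors of a characteristic matrix coprime, and recognizes the determinant by its degree. We work over $\Z$, with magnitude in place of degree and the unknown order of $g$ in place of a random evaluation point.

\subsection{Certifying a divisor of the determinant}

\begin{figure}[htbp]\centering
\fbox{\begin{tabular}{ll}
Challenge & $N$, $g$\\
Input & $M\in\Z^{n\times n}$\\
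Peggy sends & integers $a,\Delta>0$ and $w\in G^n$\\
Conditions & $\gcd(a,\Delta)=1$, \quad $Mw=(0,\dots,0,\Delta g)^T$, \quad $w_n=ag$
\end{tabular}}
\caption{Certificate for a divisor $\Delta$ of $\det M$}\label{fig:div}
\end{figure}

\begin{lemma}\label{lem:div}
If $D_{n-1}$ and $D_n$ are positive and coprime, Peggy can satisfy Figure~\ref{fig:div} with $(a,\Delta)=(D_{n-1},D_n)$. From any valid certificate with $\Delta\nmid\det M$, one computes $P$ and $Q$ in deterministic polynomial time.
\end{lemma}
\begin{proof}
An honest Peggy takes $w_i=\adj(M)_{in}\,g$. The conditions follow from $M\adj(M)=D_nI$ and $\adj(M)_{nn}=D_{n-1}$.

Given any valid certificate, multiply its vector equation by the last row of $\adj(M)$. This gives $D_nw_n=D_{n-1}\Delta g$, so the integer $f=aD_n-\Delta D_{n-1}$ satisfies $fg=0$. If $f=0$, then $\Delta\mid aD_n$, and thus $\Delta\mid D_n$. Otherwise Lemma~\ref{lem:order} applies.
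\end{proof}

\subsection{Making two minors coprime}

Peggy needs a perturbation that has only $O(n)$ parameters, is fast to apply, and works modulo all primes at once. This includes primes that are exponentially larger than its entries. For those we expose the variables in order and follow the prime factors of the current minor, an idea used for matrices with independent entries in \cite{NW}.

Let $\mathcal H_R$ be the set of $n\times n$ Hankel matrices $H=(h_{i+j-1})_{i,j}$ with $h_1,\dots,h_{2n-1}\in\{0,\dots,R-1\}$. A product of $H$ with a vector is one polynomial multiplication.

\begin{lemma}\label{lem:hankel}
Let $B\in\Z^{n\times n}$, and let $\kappa$ be a positive multiple of $6$ that is coprime to $\det B$. Let $L\ge1$ and $R\ge80n^2L$. Assume that, for every $H\in\mathcal H_R$, the leading minors of $M=B+\kappa H$ satisfy $0<|D_j|\le2^L$. Then $\gcd(D_{n-1},D_n)=1$ for at least one third of the $H\in\mathcal H_R$.
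\end{lemma}
\begin{proof}
Draw $H$ uniformly, and call a prime $\ell$ \emph{bad} if it divides both $D_{n-1}$ and $D_n$. No divisor of $\kappa$ is bad, since $D_n\equiv\det B\pmod\kappa$. So we consider only primes $\ell\nmid\kappa$, all of which are at least $5$. Each $h_i$ falls in a given class modulo $\ell$ with probability at most $1/\ell+1/R$. Put $T=R/(4n)\ge20nL$.

\emph{Primes $\ell\le T$.} If $\ell$ is bad, then modulo $\ell$ the first $n-1$ columns or the first $n-1$ rows of $M$ are dependent. Indeed, if these columns are independent, they span the last column, because $M$ is singular. The first $n-1$ rows then have the same rank as the singular block $M_{n-1}$.

Fix a non-zero $x\in\F_\ell^{n-1}$, and let $x_t$ be its last non-zero coordinate. The equation $\sum_{j<n}M_{ij}x_j=0$ determines $h_{i+t-1}\bmod\ell$ from the variables of smaller index. So it holds for all $i=1,\dots,n$ with probability at most
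\[
(1/\ell+1/R)^n\le\ell^{-n}\bigl(1+\tfrac1{4n}\bigr)^n\le\exp(\tfrac14)\,\ell^{-n}.
\]
Up to scaling, there are fewer than $\ell^{n-1}/(\ell-1)$ vectors $x$. Rows are treated in the same way. Hence some $\ell\le T$ is bad with probability at most
\[
2\exp(\tfrac14)\sum_{\ell\ge5}\frac1{\ell(\ell-1)}
\le2\exp(\tfrac14)\Bigl(\frac1{20}+\frac1{42}+\frac1{10}\Bigr)<0.45 .
\]

\emph{Primes $\ell>T$.} If $\ell$ is bad, take the least $j$ such that $\ell$ divides $D_{j-1}$ and $D_j$. As $D_0=1$, we have $j\ge2$ and
\begin{equation}\label{eq:first}
\ell\nmid D_{j-2},\qquad \ell\mid D_{j-1},\qquad \ell\mid D_j .
\end{equation}
Fix $j$ and condition on $h_1,\dots,h_{2j-3}$. This fixes $M_{j-1}$, and at most $L$ primes satisfy the first two conditions of \eqref{eq:first}. Let $\ell>T$, $\ell\nmid\kappa$, be one of them. Without their common diagonal entry, the last row and column of $M_j$ are $(u+\kappa h_{2j-2}\e_{j-1})^T$ and $v+\kappa h_{2j-2}\e_{j-1}$, where $u,v$ are already fixed. Since $\ell\mid D_{j-1}$,
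\[
D_j\equiv-(u+\kappa h_{2j-2}\e_{j-1})^T\adj(M_{j-1})\,(v+\kappa h_{2j-2}\e_{j-1})\pmod\ell .
\]
The right side is quadratic in $h_{2j-2}$, with leading coefficient $-\kappa^2D_{j-2}\not\equiv0$. It vanishes with probability at most $2(1/\ell+1/R)\le4/T$. Summing over these primes and over $j$, some $\ell>T$ is bad with probability at most $4nL/T\le0.2$.

The two bounds add up to less than $2/3$.
\end{proof}

\subsection{Blackbox certificate for the determinant}

For a prime $p$, both parties set
\[
z=10np\alpha,\qquad R=z^4,\qquad \kappa=\operatorname{lcm}(6,p).
\]
The integers $p$ and $\kappa/p$ are coprime. Let $\theta\in\{1,\dots,\kappa\}$ be $1$ modulo $p$ and $0$ modulo $\kappa/p$. Let $c$ be the least integer with $c\ge z^6$ and $c\equiv1-\theta\pmod\kappa$. For $H\in\mathcal H_R$ put
\[
M=cI+\theta A+\kappa H .
\]
Then $M\equiv A\pmod p$ and $M\equiv I\pmod{\kappa/p}$. The certificate takes one of two forms.
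\begin{enumerate}
\item To claim $\det A\equiv0$, Peggy sends a non-zero $x\in\F_p^n$ with $Ax=0$.
\item Otherwise she sends $H\in\mathcal H_R$ and a valid certificate $(a,\Delta,w)$ of Figure~\ref{fig:div} for $M$, with $a,\Delta\le2c^n$ and $\Delta\ge\frac34c^n$. The claim is $\det A\equiv\Delta\pmod p$.
\end{enumerate}

\begin{theorem}\label{thm:det}
With the basic challenge, this certificate for $\det A\bmod p$ is perfectly complete and sound under factoring. Moreover, every valid certificate for a wrong value yields $P$ and $Q$ in deterministic polynomial time. The certificate has $O(n\log(zN))$ bits and is verified in
\[
\Omega+(n\log z\log N)^{1+o(1)}
\]
bit operations. If $p\nmid\det A$, Peggy's expected cost is $O(n\log z)$ products of $A$ by vectors with entries in $\{-2,\dots,2\}$, plus $(n\log z)^{2+o(1)}(\log N)^{1+o(1)}$ bit operations.
\end{theorem}
\begin{proof}
The first form is unconditionally sound, and is tested by Lemma~\ref{lem:test} in $\F_p$. We consider the second. The matrix $E=\theta A+\kappa H$ satisfies
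\[
\|E\|_\infty\le6np(\alpha+R)\le12npz^4\le c/(4n).
\]
So the eigenvalues of $M_j/c$ lie within $1/(4n)$ of $1$. The real ones are positive and the others come in conjugate pairs. Therefore, for every $H$ and all $j\le n$,
\begin{equation}\label{eq:size}
\tfrac34c^j\le D_j\le\tfrac43c^j .
\end{equation}

Suppose that Peggy is honest. Then $B=cI+\theta A$ has determinant coprime to $\kappa$. Since $c\le2z^6$ and $z\ge40$, we may take $L=7n\log_2z$. Since $n\le z/20$, we have $80n^2L\le z^3\log_2z\le R$. By Lemma~\ref{lem:hankel}, she finds $H$ with $\gcd(D_{n-1},D_n)=1$ after at most three trials on average. Lemma~\ref{lem:div} and \eqref{eq:size} then give a valid certificate.

Now take any valid certificate. By Lemma~\ref{lem:div}, either we factor $N$, or $\Delta\mid D_n$. In the latter case, $0<D_n\le\frac43c^n\le\frac{16}9\Delta$ forces $\Delta=D_n\equiv\det A\pmod p$.

Victor computes $y^TM$ with one product $y^TA$ and one polynomial multiplication. The $n$ entries of $y^TM$ have $O(\log z)$ bits, and $a,\Delta$ have $O(n\log z)$ bits. So he needs $O(n\log z)$ group operations. Computing $c^n$ and $\gcd(a,\Delta)$ takes $(n\log z)^{1+o(1)}$ bit operations.

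In each trial, Peggy computes $x=M^{-1}\e_n$ by iterative refinement, as in \cite{Wan}. Let $r_0=\e_n$, let $d_i$ be $2r_i/c$ rounded entrywise to a nearest integer, and let $r_{i+1}=2r_i-Md_i$. If $\|r_i\|_\infty\le c$, then $\|d_i\|_\infty\le2$ and $\|r_{i+1}\|_\infty\le c/2+2\|E\|_\infty\le c$. Also
\[
x=\sum_{i<t}2^{-i-1}d_i+2^{-t}M^{-1}r_t,\qquad \|M^{-1}r_t\|_\infty\le2 .
\]
After $t=O(n\log z)$ steps, continued fractions give $x_n=D_{n-1}/D_n$ in lowest terms. By \eqref{eq:size}, the trial has succeeded exactly when the denominator is at least $\frac34c^n$. She then recovers $\adj(M)\e_n=D_nx$ by rounding, and computes $w$ by $n$ exponentiations with exponents of $O(n\log z)$ bits.
\end{proof}

\begin{remark}
A matrix over $\F_p$ may also be given by a linear straight-line program with $s$ steps. Write its intermediate values as $t=Wt+Ux$, with $W$ strictly lower triangular, and its output as $Ax=Vt$. The sparse matrix $\left[\begin{smallmatrix}I-W&-U\\V&0\end{smallmatrix}\right]$ has Schur complement $A$. Its determinant is $\det A$ and its rank is $s+\operatorname{rank}A$, so it can be certified in place of~$A$.
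\end{remark}

\section{Certificate for the rank of sparse matrices}\label{sec:rank}

Let $A\in\Z^{m\times n}$. To work over $\F_p$, put $q=p$. To work over $\Q$, put $p=0$ and $q=2$, and read congruences modulo $p$ as equalities. We write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$, and $A_{*J}$ when all rows are kept.

The first equation in Figure~\ref{fig:rank} is the non-singularity protocol of \cite{DK}, moved into $G$. The second is, in the same way, Eberly's variant of their upper bound protocol \cite{Eberly,DKLP}. Nobody can reduce an exponent modulo $p$ inside $G$, so Peggy supplies the quotients $v'$ and $v$.

\begin{figure}[htbp]\centering
\fbox{\begin{tabular}{ll}
Challenge & a $q$-challenge, with $b\in G^n$\\
Input & $A\in\Z^{m\times n}$\\
Peggy sends & index sets $I,J$ of size $r$; \ $\delta\in\Z$; \ $w',v',w\in G^r$; \ $v\in G^m$\\
Conditions & $\delta=1$ if $p>0$; \quad $0<|\delta|\le(n\alpha)^n$ if $p=0$\\
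 & $A_{IJ}\,w'+pv'=\delta\,(b_1,\dots,b_r)^T$\\
 & $A_{*J}\,w+pv=\delta\,Ab$
\end{tabular}}
\caption{Certificate that $A$ has rank $r$}\label{fig:rank}
\end{figure}

\begin{theorem}\label{thm:rank}
Let the field be $\Q$ or $\F_p$. If $p$ is odd, assume $p\mid P-1$ and $p\nmid Q-1$. The certificate of Figure~\ref{fig:rank} is perfectly complete and sound under factoring. With $\mu=\log((m+n)\alpha q)$, it has $O((m+n)(\mu+\log N))$ bits and is verified in
\[
2\Omega+((m+n)\,\mu\log N)^{1+o(1)}
\]
bit operations.
\end{theorem}
\begin{proof}
Both equations have the shape $Xw+pv=\delta Yb$. In the first, $X=A_{IJ}$ and $Y$ consists of the first $r$ rows of the $n\times n$ identity. In the second, $X=A_{*J}$ and $Y=A$. Consider, over the field, the inclusion of the column space of $Y$ in that of $X$. For the first pair it implies $\operatorname{rank}A\ge r$, and for the second it implies $\operatorname{rank}A\le r$.

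An honest Peggy picks a non-singular submatrix $A_{IJ}$ of order $r=\operatorname{rank}A$, so that both inclusions hold. If $p=0$ she takes $\delta=\det A_{IJ}$. For each pair she computes an integer matrix $C$ with $XC\equiv\delta Y\pmod p$; for $p=0$, integrality follows from Cramer's rule. She sends $w=Cb$, with $v=\frac{\delta Y-XC}{p}\,b$ if $p>0$ and $v=0$ otherwise.

If the rank is not $r$, one inclusion fails. By elimination, the reduction finds an integer vector $u$ such that $u^TX\equiv0$ and $f^T=\delta u^TY\not\equiv0\pmod p$. Multiply the corresponding equation by $u^T$. For $p=0$ we get $f^Tb=0$. For $p>0$ we get
\[
f^Tb=p\Bigl(\frac{u^TX}{p}\,w+u^Tv\Bigr).
\]
The reduction draws $\beta$ itself, which does not require $P$ or $Q$, and concludes by Lemma~\ref{lem:rel}.

Victor needs one product $y^TA$ for the second equation, and one with $y$ supported on $I$ for the first. The results have entries of $O(\mu)$ bits. He multiplies by $p$ and by $\delta$ only after projecting to single group elements. So he performs $O((m+n)\mu)$ group operations.
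\end{proof}

\section{Certificate for the positive semidefiniteness of sparse matrices}\label{sec:psd}

Let $A\in\Z^{n\times n}$ be symmetric, with $n\ge2$, and let $k\ge0$ be an integer chosen by Peggy. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A'=A-2^{-k}I$, so that $|\lambda_i|\le2n\alpha$. For $x>-\lambda_1$ put
\[
\varphi(x)=\ln\det(A'+xI).
\]
Victor can estimate $\varphi(x)$ for large $x$. Figure~\ref{fig:div} turns a rough estimate into a very accurate one. Accurate values at a few points then give both a lower bound on $\lambda_1$ and rough estimates at smaller $x$. Repeating this brings $x$ down to $2^{-k}$.

\subsection{Predicting the size of a determinant}

Set $d=\lceil8\ln(20n)\rceil$ and $\varepsilon=(8d)^{-d-2}$.

\begin{lemma}\label{lem:step}
Let $s>0$ and assume $\lambda_1\ge-s/2$. For $0\le j\le d$, let $x_j=s(1+\frac j{8d})$ and $|\psi_j-\varphi(x_j)|\le\varepsilon$. Let $\pi$ be the polynomial of degree at most $d$ with $\pi(x_j)=\psi_j$, and let $\gamma$ be its coefficient of $x^d$.
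\begin{enumerate}
\item[(a)] If $\lambda_1\ge0$, then $d\,s^d|\gamma|\le n+1$.
\item[(b)] If $d\,s^d|\gamma|\le n+1$, then $\lambda_1\ge-s/4$, and $|\pi(x)-\varphi(x)|\le1/10$ for $3s/4\le x\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma_j(x)=\sum_i(\lambda_i+x)^{-j}$, so that $|\varphi^{(j)}(x)|/j!=\sigma_j(x)/j$ for $j\ge1$. Let $\pi^*$ interpolate the exact values $\varphi(x_j)$. Its coefficient of $x^d$ is $\gamma^*=\varphi^{(d)}(\xi)/d!$ for some $\xi\in[s,9s/8]$. The nodes are at least $s/(8d)$ apart, so Lagrange's formula gives $|\gamma-\gamma^*|\le(d+1)(8d/s)^d\varepsilon$. Hence
\[
\bigl|\,d\,s^d|\gamma|-s^d\sigma_d(\xi)\bigr|\le1 .
\]
If $\lambda_1\ge0$, then $s^d\sigma_d(\xi)\le n$, which proves (a).

Under the hypothesis of (b), $(s/(\lambda_1+\xi))^d\le n+2\le\exp(d/8)$. Thus $\lambda_1+\xi\ge s\exp(-1/8)\ge7s/8$, and $\lambda_1\ge-s/4$. Let $3s/4\le x\le s$, so that $|x-x_j|\le3s/8$ for all $j$. The interpolation remainder formula gives, for some $\xi'\ge3s/4$,
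\[
|\varphi(x)-\pi^*(x)|\le\sigma_{d+1}(\xi')\,(3s/8)^{d+1}\le n(3/4)^{d+1}\le1/20,
\]
because $\lambda_i+\xi'\ge s/2$. Finally, Lagrange's formula gives $|\pi(x)-\pi^*(x)|\le(d+1)(3d)^d\varepsilon\le1/20$.
\end{proof}

\subsection{Blackbox certificate for positive definiteness}

Let $s_i=80n^2\alpha\,(3/4)^i$, and let $t$ be the least index with $s_t\le2^{-k}$. The nodes are $x_{ij}=s_i(1+\frac j{8d})$, for $0\le i\le t$ and $0\le j\le d$. Put
\[
K_0=48d\cdot4^t\,2^k\Bigl\lceil\frac{48n^2}{\varepsilon s_t}\Bigr\rceil,\qquad K=K_0R,\qquad L=n\log_2(100Kn^2\alpha),
\]
where $R$ is the least power of $2$ for which $R\ge80n^2L$. With $\mu=k+\log(n\alpha)$, we have $t=O(\mu)$ and $\log K=O(\mu+\log^2n)$.

For each node, Peggy sends $H_{ij}\in\mathcal H_R$ and a triple $(a_{ij},\Delta_{ij},w_{ij})$ for
\[
M^{(ij)}=K(A'+x_{ij}I)+I+6H_{ij}.
\]
By the choice of $K_0$, this is a symmetric integer matrix congruent to $I$ modulo~$6$.

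By a fixed procedure, Victor computes dyadic numbers $\psi_{ij}$ within $\varepsilon/2$ of $\ln\Delta_{ij}-n\ln K$. Let $\pi_i$ interpolate $\psi_{i0},\dots,\psi_{id}$ at the nodes of level $i$, and let $\gamma_i$ be its coefficient of $x^d$. His \emph{predictions} are $\hat\psi_{ij}=\pi_{i-1}(x_{ij})$ for $i\ge1$, and dyadic numbers $\hat\psi_{0j}$ within $1/20$ of $n\ln x_{0j}$. The certificate is valid if, for all $i$ and $j$:
\begin{enumerate}
\item the triple satisfies Figure~\ref{fig:div} for $M^{(ij)}$, and $a_{ij},\Delta_{ij}\le2^L$;
\item $|\psi_{ij}-\hat\psi_{ij}|\le1/4$;
\item $d\,s_i^d|\gamma_i|\le n+1$.
\end{enumerate}

\begin{theorem}\label{thm:pd}
Use the basic challenge. If all eigenvalues of $A$ are at least $2^{-k}$, Peggy finds a valid certificate in expected time polynomial in $n$, $\mu$ and $\log N$. If $A$ is not positive definite, every valid certificate yields $P$ and $Q$ in deterministic polynomial time. The certificate has $(n\mu^2\log N)^{1+o(1)}$ bits and is verified in $\Omega+(n\mu^2\log N)^{1+o(1)}$ bit operations.
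\end{theorem}
\begin{proof}
For $H\in\mathcal H_R$ we have $\|I+6H\|_2\le6nR\le\frac\varepsilon{4n}\cdot\frac{Ks_t}2$. If $\lambda_1\ge-s_i/2$, the eigenvalues of $K(A'+x_{ij}I)$ are at least $Ks_t/2$. By Weyl's inequality, adding $I+6H$ changes each of them by a relative amount of at most $\varepsilon/(4n)$. So, whenever $\lambda_1\ge-s_i/2$, and for every $H_{ij}$,
\begin{equation}\label{eq:weyl}
M^{(ij)}\succ0,\qquad \bigl|\ln\det M^{(ij)}-n\ln K-\varphi(x_{ij})\bigr|\le\varepsilon/2 .
\end{equation}
Consider the statement
\[
(S_i):\qquad \lambda_1\ge-s_i/2\quad\text{and}\quad|\hat\psi_{ij}-\varphi(x_{ij})|\le1/10\ \text{ for all }j .
\]
For $x\ge s_0$, every eigenvalue of $A'$ is at most $x/(40n)$ in absolute value. So $|\varphi(x)-n\ln x|\le1/20$, and $(S_0)$ holds.

Suppose that $(S_i)$ and condition~3 hold at level $i$, and that $\Delta_{ij}=\det M^{(ij)}$ for all $j$. Then \eqref{eq:weyl} gives $|\psi_{ij}-\varphi(x_{ij})|\le\varepsilon$. The nodes of level $i+1$ lie in $[3s_i/4,s_i]$. So Lemma~\ref{lem:step}(b) gives
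\begin{equation}\label{eq:next}
\lambda_1\ge-s_i/4,\qquad\text{and }(S_{i+1})\text{ if }i<t .
\end{equation}

Let Peggy be honest, so that $\lambda_1\ge0$. For every choice of $H_{ij}$, the matrix $M^{(ij)}$ is positive definite, of norm at most $K(2n\alpha+90n^2\alpha+1)\le100Kn^2\alpha$. Its leading minors therefore lie in $[1,2^L]$. By Lemma~\ref{lem:hankel} with $\kappa=6$, and Lemma~\ref{lem:div}, she meets condition~1 with $\Delta_{ij}=\det M^{(ij)}$. Then $|\psi_{ij}-\varphi(x_{ij})|\le\varepsilon$, and Lemma~\ref{lem:step}(a) gives condition~3. By \eqref{eq:next}, all $(S_i)$ hold. Condition~2 follows, since $\varepsilon+1/10\le1/4$.

Now take any valid certificate. If some $\Delta_{ij}$ does not divide $\det M^{(ij)}$, Lemma~\ref{lem:div} factors $N$. Otherwise we proceed by induction on $i$. From $(S_i)$, \eqref{eq:weyl} and condition~2, we get $\det M^{(ij)}>0$ and
\[
\bigl|\ln\det M^{(ij)}-\ln\Delta_{ij}\bigr|\le\frac\varepsilon2+\frac1{10}+\frac14+\frac\varepsilon2<\ln2 .
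\]
The divisor $\Delta_{ij}$ must then equal $\det M^{(ij)}$, and \eqref{eq:next} applies. At the last level we obtain $\lambda_1\ge-s_t/4\ge-2^{-k}/4$. So every eigenvalue of $A$ is at least $\frac34\,2^{-k}>0$.

Victor uses the same vector $y$ at all nodes, so he computes $y^TA$ only once. An equation that fails is still detected with probability at least $1/2$. There are $O(\mu\log n)$ nodes, and the entries of each $M^{(ij)}$ have $O(\mu+\log^2n)$ bits. As in Theorem~\ref{thm:det}, each node costs $(n\mu\log N)^{1+o(1)}$ in space and time. This also covers the logarithms, which are needed to $O(d\log d)$ binary places, and the interpolations on $d+1$ points.
\end{proof}

\subsection{Singular matrices}

\begin{corollary}\label{cor:psd}
With a $2$-challenge, there is a certificate for the positive semidefiniteness of a symmetric integer matrix $A$ that is sound under factoring. For each $k\ge0$, it is perfectly complete on the positive semidefinite matrices whose non-zero eigenvalues are at least $2^{-k}$, with Peggy's time also polynomial in $k$. With $\mu=k+\log(n\alpha)$, it has $(n\mu^2\log N)^{1+o(1)}$ bits and is verified in $2\Omega+(n\mu^2\log N)^{1+o(1)}$ bit operations.
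\end{corollary}
\begin{proof}
Peggy sends an index set $J$. She uses the last equation of Figure~\ref{fig:rank}, over $\Q$, to certify that the columns in $J$ span all columns of $A$. She uses Theorem~\ref{thm:pd}, with $k+\lceil\log_2(4n^2)\rceil$ in place of $k$, to certify $A_{JJ}\succ0$. If $|J|\le1$, Victor checks the latter directly.

If both statements are true, then $A=A_{*J}C$ for some $C$, and symmetry gives $A=C^TA_{JJ}C\succeq0$. So a forgery contains a valid certificate for one false statement, and the reductions above apply.

An honest Peggy starts from any column basis $J$, for which $A_{JJ}\succ0$, and improves it by exchanges as in \cite{GE}. Index the rows of $C$ by $J$. Replacing $j\in J$ by $i\notin J$ multiplies $\det A_{JJ}$ by $C_{ji}^2$. This determinant is a positive integer of polynomial length. So after polynomially many exchanges, all entries of $C$ are at most $2$ in absolute value, and $\|C\|_2^2\le4n^2$. The non-zero eigenvalues of $A$ are the eigenvalues of $A_{JJ}^{1/2}CC^TA_{JJ}^{1/2}\preceq4n^2A_{JJ}$. Hence all eigenvalues of $A_{JJ}$ are at least $2^{-k}/(4n^2)$, as required.

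Each of the two parts uses one product with $A$, and the other costs are those of Theorems~\ref{thm:rank} and~\ref{thm:pd}.
\end{proof}

\end{document}
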